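# The Optimal Margin Generalization Bound for Real-Valued Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ have fat-shattering dimension $d\ge1$ at scale $\gamma/2$. We prove that, with probability at least $1-\delta$ over $n$ i.i.d. examples, every $f\in\mathcal F$ with classification error $L$ has empirical $\gamma$-margin error at least $L-O\big(\sqrt{L(d\log(e/L)+\log(1/\delta))/n}\big)$. Both the rate and the scale $\gamma/2$ are optimal. This closes the logarithmic gaps in the margin bounds of Bartlett (1998) and Shawe-Taylor et al. (1998), and extends the tight bound known for halfspaces to every function class. The proof localizes the chaining argument that Zou (2026) introduced for partial concept classes.

## 1 Introduction

A margin bound certifies a real-valued classifier through the confidence with which it labels its training data. Such bounds are a standard tool for analyzing support vector machines, boosting and neural networks [SBWA98, SFBL98, Bar98]. Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$ and let $S=((x_i,y_i))_{i=1}^n\sim\mathcal D^n$. The error and the empirical margin error of $f:\mathcal X\to\mathbb R$ are
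$$\operatorname{er}_{\mathcal D}(f)=\mathbb P_{(x,y)\sim\mathcal D}[yf(x)\le0],\qquad \widehat{\operatorname{er}}^{\gamma}_S(f)=\frac1n\sum_{i=1}^n\mathbf 1\{y_if(x_i)<\gamma\}.$$
The task is to bound the first by the second, simultaneously for all $f$ in a class $\mathcal F$. Throughout, logarithms are natural and all suprema are assumed measurable.

The relevant parameter is the fat-shattering dimension [KS94]. Points $x_1,\dots,x_m$ are $\alpha$-shattered if there are reals $r_1,\dots,r_m$ such that, for every $b\in\{-1,+1\}^m$, some $f\in\mathcal F$ has $b_i(f(x_i)-r_i)\ge\alpha$ for all $i$. The largest such $m$ is $\operatorname{fat}_\alpha(\mathcal F)$.

For functions with no margin errors, [SBWA98] bounds the error by $O((d\log(n/d)\log n+\log(1/\delta))/n)$, where $d=\operatorname{fat}_{\gamma/8}(\mathcal F)$. For arbitrary functions, [Bar98] proves
$$\operatorname{er}_{\mathcal D}(f)\le\widehat{\operatorname{er}}^\gamma_S(f)+O\left(\sqrt{\frac{d\log(n/d)\log n+\log(1/\delta)}n}\right),\qquad d=\operatorname{fat}_{\gamma/16}(\mathcal F).$$
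Bounds that interpolate between these two cases keep both logarithms [CMS21]. The covering estimate of [RV06] lowers the total power of the logarithm to $1+\eta$, but uses the dimension at a scale of order $\eta\gamma$.

More is known under additional assumptions. Rademacher bounds [KP02] give the slow rate without logarithms, but require control of $\mathcal F$ at scales far below $\gamma$, and their fast-rate version loses a factor $\log^3n$ [SST10]. Tight bounds are known for halfspaces [LS25a] and for voting classifiers over a finite base class [LS25b]. For a base class of finite VC dimension, [HL25] is tight up to logarithmic factors, and [Høg26] settles the case of no margin errors.

For binary-valued classes the sharp bound is classical [LLS01, GK06]. It has no logarithm at constant error and one logarithm at zero empirical error. To our knowledge, it has remained open whether every real-valued class obeys the same bound.

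### 1.1 Main Results

We show that every class does.

**Theorem 1.1 (Informal Theorems 3.2 and 3.3).** *Let $d=\operatorname{fat}_{\gamma/2}(\mathcal F)\ge1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies, with $L=\operatorname{er}_{\mathcal D}(f)$,*
$$L\le\widehat{\operatorname{er}}^\gamma_S(f)+O\left(\sqrt{\frac{L\,(d\log(e/L)+\log(1/\delta))}n}\right).$$
*In the worst case over classes, this is optimal up to a constant factor.*

In particular, both logarithms disappear from the bound of [Bar98], and one disappears from that of [SBWA98]. Section 3.2 gives consequences for voting classifiers, for uniform convergence, and for maxima of function classes.

Our starting point is the work of Zou [Zou26] on partial concept classes $\mathcal H\subseteq\{-1,+1,\star\}^N$ [AHHM21]. Here $\star$ means "undefined", and the VC dimension is the largest size of a set on which $\mathcal H$ realizes every pattern in $\{-1,+1\}$. Zou bounds the generalized Rademacher complexity of $\mathcal H$, which measures how well a partial concept can agree with random signs. We need a localized version of this quantity.

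**Definition 1.2 (Localized surplus).** For $\sigma\in\{-1,+1\}^N$, let $I_+$ and $I_-$ be its sets of positive and negative coordinates. A set $\Lambda\subseteq[N]$ is *realizable* if some $h\in\mathcal H$ equals $\sigma$ on $\Lambda$. Put
$$G_K(\sigma)=\max\{|\Lambda|-|I_-|:\ \Lambda\text{ is realizable and }|\Lambda\cap I_+|\le K\}.$$

For uniform $\sigma$, the generalized Rademacher complexity equals $\frac2N\mathbb E[G_N]$. The link with margins is as follows. Let $+1$ mark an error, $-1$ a correct prediction with margin $\gamma$, and $\star$ anything in between. If $I_-$ is a training set and $I_+$ a test set, then the surplus is the number of test errors, capped at $K$, minus the number of training margin errors.

**Theorem 1.3 (Informal Theorem 2.1).** *If $\mathcal H$ has VC dimension $d\geq1$, then $G_K=O\big(\sqrt{K(d\log(eN/K)+u)}\big)$ with probability at least $1-e^{-u}$.*

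We take the central idea of the proof from [Zou26]. One reveals increasingly accurate hints about the maximizing concept, and chains through its conditional means given these hints. A coordinate is frozen once it is unlikely to be defined.

The hints in [Zou26] come from covers of $\mathcal H$. They suffice for $K=N$, but lose a logarithm for smaller $K$. Our new step is to replace them by random subsets of $\Lambda$, and to show that these long hints reveal little about the remaining signs. This step draws on the sampling proof of Haussler's packing bound [Hau95] and on information-theoretic generalization bounds [AAV18, SZ20].

## 2 Bounding the localized surplus

**Theorem 2.1.** *Let $\mathcal H\subseteq\{-1,+1,\star\}^N$ be nonempty with VC dimension at most $d$, where $d\ge1$, and let $\sigma$ be uniform on $\{-1,+1\}^N$. For all real $K\in[1,N]$ and $u>0$,*
$$\mathbb P\left[G_K(\sigma)>130\sqrt{K\,(d\log(eN/K)+u)}\right]\le e^{-u}.$$

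We will bound the mean of $G_K$ on any event that is not too rare. In this section and Appendix A, fix an event $\mathcal E\subseteq\{G_K>0\}$ of probability at least $e^{-u}$, and let $\sigma$ be **uniform on $\mathcal E$**. Let $\Lambda=\Lambda(\sigma)$ attain the maximum in Definition 1.2, with ties broken by a fixed rule. Define
$$Y_i=\begin{cases}\sigma_i,&i\in\Lambda,\\ \star,&i\notin\Lambda,\end{cases}\qquad a_i=\mathbf 1\{i\in\Lambda\}-\mathbf 1\{\sigma_i=-1\}.$$
We have $a_i=1$ exactly when $Y_i=+1$. This happens for at most $K$ coordinates, and the sum of the $a_i$ is positive. Hence
$$\sum_ia_i=G_K(\sigma),\qquad\sum_i\mathbf 1\{Y_i=+1\}\le K,\qquad\sum_i|a_i|\le2K.\tag{1}$$

### 2.1 Limitations of covering

A chain adapted to $K$ must start from an approximation that conflicts with $Y$ on $O(K)$ coordinates. The $\varepsilon$-disambiguations used in [Zou26] have logarithmic size $O(d\log^2(1/\varepsilon))$. With $\varepsilon=K/N$, the first link of the chain would already cost $d\log^2(N/K)$.

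Better covers cannot remove this loss in general. Some partial classes of VC dimension one on $N$ points need $N^{(\log N)^{1-o(1)}}$ total concepts to extend all their members [AHHM21]. The classical proofs by $\ell_\infty$-covers meet the same obstacle. We therefore do not cover $\mathcal H$.

### 2.2 Hints by subsampling

Let $\tau_1,\dots,\tau_N$ be i.i.d. uniform on $[0,1]$ and independent of $\sigma$. For a rate $\beta\in(0,1/2]$, put $U^\beta=\{i\in\Lambda:\tau_i\le\beta\}$. The *hint* $W^\beta\in\{-1,+1,\star\}^N$ equals $\sigma$ on $U^\beta$ and $\star$ elsewhere. Coordinate $i$ sees $W^\beta_{-i}$, the hint with its own entry deleted. Define
$$p_i^\beta=\mathbb P[Y_i=+1\mid W^\beta_{-i}],\qquad q_i^\beta=\mathbb P[Y_i=-1\mid W^\beta_{-i}],\qquad m_i^\beta=\mathbb E[\sigma_i\mid W^\beta_{-i}].$$
The hint nearly determines the defined entries of $Y$, while leaving the signs nearly unbiased.

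**Lemma 2.2 (Few conflicts).** $\displaystyle\sum_i\mathbb E\min(p_i^\beta,q_i^\beta)\le d/\beta$.

**Lemma 2.3 (Small bias).** $\displaystyle\sum_i\mathbb E(m_i^\beta)^2\le9u+9d\log\big(e(1+\beta N/d)\big)+34\beta^2K$.

The proofs are in Appendices A.1 and A.2. The idea behind Lemma 2.3 is to account separately for the positions in the hint and for their labels. Since $|\Lambda|\ge|I_-|$, the positions cost little more than a subsample of $I_-$ would. Given the positions, the labels form a *total* pattern, so Sauer's lemma counts them with a single logarithm.

### 2.3 Stopped approximations

Fix rates $\beta_0<\dots<\beta_J\le1/2$ and a coordinate $i$. Let $\mathcal G_i^j$ be the $\sigma$-algebra generated by $W^{\beta_0}_{-i},\dots,W^{\beta_j}_{-i}$. Given $\sigma$ and $W_{-i}^{\beta_j}$, the earlier hints are random thinnings of $W_{-i}^{\beta_j}$ whose law does not depend on $\sigma$. So a function of $\sigma$ has the same conditional expectation given $\mathcal G_i^j$ as given $W_{-i}^{\beta_j}$. In particular, $p^j=p_i^{\beta_j}$ and $q^j=q_i^{\beta_j}$ are martingales.

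Put $v^j=p^j+q^j$ and $\theta^j=p^j/v^j$, with $\theta^j=0$ if $v^j=0$. The following is the construction of [Zou26], rescaled to $[0,1]$ and started from the all-negative concept.

> Set $g_i^{-1}=0$. For $j=0,\dots,J$:
>
> - if $v^j>1/4$, set $g_i^j=\theta^j$ and go on;
> - otherwise set $g_i^j=(1-2v^j)g_i^{j-1}+2p^j$, give all later $g_i^k$ this value, and stop.

Each $g_i^j$ is $\mathcal G_i^j$-measurable and lies in $[0,1]$.

**Lemma 2.4.** *For every coordinate $i$:*

1. $\mathbb E(g_i^0)^2\le4\,\mathbb P[Y_i=+1]$.
2. $\mathbb E(g_i^j-g_i^{j-1})^2\le4\,\mathbb E\min(p^{j-1},q^{j-1})$ *for* $1\le j\le J$.
3. $\mathbb E[a_i-\sigma_ig_i^J]\le2\,\mathbb E\min(p^J,q^J)$.

Appendix A.3 proves this lemma. Appendix A.4 deduces Theorem 2.1 with the rates $\beta_j=2^jd/K$. Along these rates the conflict bound halves at each step, while the bias bound grows only additively.

## 3 Margin bounds with the optimal rate

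### 3.1 From the surplus to generalization

As [Zou26] points out, generalized Rademacher complexity does not yield uniform convergence when $\star$ counts as an error both on the sample and in the population. A margin bound counts $\star$ only on the sample. For a partial concept $h$ on a space $\mathcal Z$ and a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$, we accordingly define
$$L(h)=\mathbb P_{z\sim\mathcal D}[h(z)=+1],\qquad\hat L^\star_S(h)=\frac1n\sum_{i=1}^n\mathbf 1\{h(z_i)\ne-1\}.$$
We also write
$$\Gamma(x)=\frac{d\log(e/x)+\log(1/\delta)}n,$$
with the convention $x\Gamma(x)=0$ at $x=0$. Below, $C$ and $c$ denote positive universal constants.

**Theorem 3.1.** *Let $\mathcal H\subseteq\{-1,+1,\star\}^{\mathcal Z}$ have VC dimension at most $d$, where $d\ge1$. For every $\mathcal D$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
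$$L(h)\le\hat L_S^\star(h)+C\sqrt{L(h)\,\Gamma(L(h))}.$$

*Proof.* For each integer $j\ge0$ with $K_j=2^{-j}n\ge1$, put
$$u_j=\log(2^{j+3}/\delta),\qquad t_j=130\sqrt{K_j\,(d\log(2en/K_j)+u_j)}.$$
Let $B_j$ be the event that some $h$ satisfies $n\hat L^\star_S(h)+t_j+1<nL(h)\le K_j$.

To bound $\mathbb P[B_j]$, take two infinite i.i.d. sequences $(z_l)$ and $(z'_l)$ from $\mathcal D$ and a uniform $\sigma\in\{-1,+1\}^{2n}$, all independent. Let $S=(z_1,\dots,z_n)$. Fill the positions of $I_-$ in order with $z_1,z_2,\dots$, and those of $I_+$ with $z_1',z_2',\dots$. The resulting sequence $w\in\mathcal Z^{2n}$ is independent of $\sigma$, and the restriction of $\mathcal H$ to $w$ has VC dimension at most $d$.

Suppose $B_j$ occurs. Choose a witness $h$ depending only on $S$, and let $k=\lfloor nL(h)\rfloor\le K_j$. Given $S$, the following two events are independent, and each has probability at least $1/2$:

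- $h$ equals $+1$ on at least $k$ of the points $z'_1,\dots,z'_n$ (Lemma B.3);
- $|I_-|\le n$.

If both occur, then $I_-$ holds a prefix of $S$, and $I_+$ holds all of $z'_1,\dots,z'_n$. Let $\Lambda$ consist of all positions of $I_-$ where $h=-1$, together with $k$ positions of $I_+$ where $h=+1$. This set is realizable, so
$$G_{K_j}(\sigma)\ge k-n\hat L^\star_S(h)>t_j.$$
Theorem 2.1, applied conditionally on $w$, gives $\mathbb P[B_j]/4\le e^{-u_j}$. Thus $\sum_j\mathbb P[B_j]\le\delta$.

Assume now that no $B_j$ occurs, and fix $h$ with $L=L(h)$. If $nL<1$, the claim follows from $L\le\sqrt{L/n}$. Otherwise choose $j$ with $K_j/2<nL\le K_j$. Then $2^j\le1/L$, so $d\log(2en/K_j)+u_j\le5n\Gamma(L)$. Therefore
$$L-\hat L^\star_S(h)\le\frac{t_j+1}n\le(130\sqrt{10}+1)\sqrt{L\,\Gamma(L)}.\qquad\square$$

**Theorem 3.2.** *Let $\gamma>0$ and $\operatorname{fat}_{\gamma/2}(\mathcal F)\le d$, where $d\ge1$. For every $\mathcal D$, $n\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
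$$L\le\hat L+C\sqrt{L\,\Gamma(L)},\tag{2}$$
*where $L=\operatorname{er}_{\mathcal D}(f)$ and $\hat L=\widehat{\operatorname{er}}_S^\gamma(f)$. If $n\ge d$, then on the same event*
$$L\le\hat L+C\sqrt{\frac{\hat L\,(d\log(e/\hat L)+\log(1/\delta))}n}+C\,\frac{d\log(en/d)+\log(1/\delta)}n.\tag{3}$$

*Proof.* Let $h_f(x,y)$ be $+1$ if $yf(x)\le0$, $-1$ if $yf(x)\ge\gamma$, and $\star$ otherwise. Then $L(h_f)=L$ and $\hat L^\star_S(h_f)=\hat L$.

Suppose these concepts shatter a set of pairs $(x_i,y_i)$. The $x_i$ are distinct, because no $h_f$ equals $-1$ at both $(x,+1)$ and $(x,-1)$. They are $\gamma/2$-shattered by $\mathcal F$ with $r_i=y_i\gamma/2$. So the VC dimension is at most $d$, and Theorem 3.1 gives (2).

For (3) we may assume $L>\hat L$, and we use that $\Gamma$ is decreasing. If $L\le2\hat L$, then $L\Gamma(L)\le2\hat L\,\Gamma(\hat L)$. If $L>2\hat L$, then (2) gives $L\le4C^2\Gamma(L)$, so either $L\le d/n$ or $L\le4C^2\Gamma(d/n)$. Each case implies (3) with a larger constant. $\square$

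The scale $\gamma/2$ cannot be increased. The class of all measurable functions $[0,1]\to[0,\gamma]$ has dimension zero at every larger scale. Yet when $x$ is uniform and $y=+1$, it always contains a function with $\hat L=0$ and $L=1$.

The rate cannot be improved either, as the standard example for binary-valued classes shows. The minimum below reflects the trivial bound $L-\hat L\le L$. The proof is in Appendix B.1.

**Theorem 3.3.** *Let $\gamma>0$, $d,n\ge1$, $\delta\in(0,1/2]$, and $L=1/r$ for an integer $r\ge r_0$, where $r_0$ is universal. There are a class $\mathcal F$ with $\operatorname{fat}_{\gamma/2}(\mathcal F)=d$ and a distribution $\mathcal D$ such that, with probability at least $\delta$, some $f\in\mathcal F$ has $\operatorname{er}_{\mathcal D}(f)=L$ and*
$$L-\widehat{\operatorname{er}}^\gamma_S(f)\ge c\min\left\{L,\sqrt{L\,\Gamma(L)}\right\}.$$

### 3.2 Consequences

The three corollaries below are proved in Appendix B.2. The first upgrades any worst-case Rademacher bound to a bound of the form (2).

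**Corollary 3.4.** *Suppose $\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i)\le R\sqrt m$ for all $m$ and all $x_1,\dots,x_m$. With probability at least $1-\delta$, inequality (2) holds with $d=R^2/\gamma^2$, simultaneously for all $f\in\mathcal F$ and $\gamma\in(0,R]$. So does (3) whenever $n\ge R^2/\gamma^2$.*

For halfspaces on the unit ball, $R=1$, and we recover [LS25a]. For voting classifiers over a base class of VC dimension $v\geq1$, one has $R=O(\sqrt v)$. The corollary then gives (3) with $d=v/\gamma^2$ at every value of the margin error, improving [HL25].

**Corollary 3.5.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $\operatorname{fat}_\gamma(\mathcal F)\le d$, where $d\ge1$. For i.i.d. $x_1,\dots,x_n$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\mathbb Ef-\frac1n\sum_{i=1}^nf(x_i)\Big|\le2\gamma+C\sqrt{\frac{d+\log(1/\delta)}n}.$$

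The bound of [BL98] has a larger coefficient of $\gamma$ and a squared logarithm. The logarithms were removed in [CEP25] at the cost of a large coefficient, and [AMM+26] identified $2$ as the correct coefficient. Corollary 3.5 attains this coefficient with no logarithmic loss. It needs only the case $K=N$, so it can also be deduced from the theorem of [Zou26] by our reduction.

**Corollary 3.6.** *Let $\operatorname{fat}_\gamma(\mathcal F_l)\le d_l$, where $d_l\ge1$, for $l\in[k]$, and put $D=\sum_ld_l$. Then*
$$\operatorname{fat}_\gamma\big(\{\max(f_1,\dots,f_k):f_l\in\mathcal F_l\}\big)\le CD\log(ek).$$

This improves the bound $O(D\log^2D)$ of [AK24] to the order known for unions of VC classes.

## AI Disclosure

This manuscript, including its proofs, was written by Claude, an AI model. It has not been independently refereed.

## References

[AAV18] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

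[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[AK24] I. Attias, A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. JMLR, 2024.

[AMM+26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. Preprint, 2026.

[Bar98] P. Bartlett. The sample complexity of pattern classification with neural networks. IEEE Trans. Inf. Theory, 1998.

[BL98] P. Bartlett, P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. JCSS, 1998.

[CEP25] R. Colomboni, E. Esposito, A. Paudice. An improved uniform convergence bound with fat-shattering dimension. Inf. Process. Lett., 2025.

[CMS21] C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. ICML, 2021.

[GK06] E. Giné, V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab., 2006.

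[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.

[HL25] M. M. Høgsgaard, K. G. Larsen. Improved margin generalization bounds for voting classifiers. COLT, 2025.

[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Inf. Comput., 1994.

[Høg26] M. M. Høgsgaard. Tight generalization bound for AdaBoost. Preprint, 2026.

[JP83] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[KB80] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. Statist. Neerlandica, 1980.

[KP02] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist., 2002.

[KS94] M. Kearns, R. Schapire. Efficient distribution-free learning of probabilistic concepts. JCSS, 1994.

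[KY15] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.

[LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

[LS25a] K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. 2025.

[LS25b] K. G. Larsen, N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. Preprint, 2025.

[RV06] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math., 2006.

[SBWA98] J. Shawe-Taylor, P. Bartlett, R. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. IEEE Trans. Inf. Theory, 1998.

[SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.

[SST10] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.

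[SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[Zou26] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A Proofs for the localized surplus bound

For $V\subseteq[N]$, let $\mathcal H_V\subseteq\{-1,+1\}^V$ consist of the restrictions of those concepts that are defined on all of $V$. This is a total class of VC dimension at most $d$. In A.1 and A.2 we drop the superscript $\beta$. Since $U\subseteq\Lambda$, we always have $\sigma_U\in\mathcal H_U$.

### A.1 Counting conflicts

*Proof of Lemma 2.2.* For each $V$, fix the maps $\psi_{V,i}$ that Lemma B.2 provides for $\mathcal H_V$, choosing them arbitrarily if $\mathcal H_V$ is empty. Put
$$\hat y_i=\psi_{U\cup\{i\},\,i}(\sigma_{U\setminus\{i\}}).$$
This is a function of $W_{-i}$, so
$$\mathbb E\min(p_i,q_i)\le\mathbb P[Y_i=-\hat y_i]=\mathbb P[i\in\Lambda,\ \hat y_i\ne\sigma_i].$$
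The last event is independent of $\tau_i$. Its probability therefore equals $\beta^{-1}\mathbb P[i\in U,\ \hat y_i\ne\sigma_i]$. By Lemma B.2, at most $d$ indices $i\in U$ have $\hat y_i\ne\sigma_i$. Summing over $i$ proves the lemma. $\square$

### A.2 Bounding the bias

*Proof of Lemma 2.3.* **Step 1: a reference measure.** Define a distribution on $\{-1,+1\}$ by
$$\pi(+1)=\frac1{2-\beta},\qquad\pi(-1)=\frac{1-\beta}{2-\beta}.$$
Its mean is $\mu=\beta/(2-\beta)\in(0,1/3]$. For a possible hint $W$ with support $U$, put
$$Q(W)=\frac{(\beta/2)^{|U|}(1-\beta/2)^{N-|U|}}{|\mathcal H_U|}.$$
At most $|\mathcal H_U|$ hints have support $U$, so $\sum_WQ(W)\le1$. Moreover,
$$Q(W)\prod_{i\notin U}\pi(\sigma_i)=\frac{2^{-N}\beta^{|U|}(1-\beta)^{|I_-\setminus U|}}{|\mathcal H_U|}.$$

The actual probability of a possible pair $(\sigma,W)$ satisfies
$$P(\sigma,W)\le e^u2^{-N}\beta^{|U|}(1-\beta)^{|\Lambda|-|U|}.$$
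Since $|\Lambda|\ge|I_-|$, we have $|\Lambda|-|U|\ge|I_-\setminus U|-|U\cap I_+|$. Hence
$$\frac{P(\sigma,W)}{Q(W)\prod_{i\notin U}\pi(\sigma_i)}\le e^u\,|\mathcal H_U|\,(1-\beta)^{-|U\cap I_+|}.\tag{4}$$
We have $\mathbb E|U|\le\beta N$, $\mathbb E|U\cap I_+|\le\beta K$ and $-\log(1-\beta)\le2\beta$. By Lemma B.1 and Jensen's inequality, the expected logarithm of the right side of (4) is at most
$$\Theta=u+d\log\big(e(1+\beta N/d)\big)+2\beta^2K.$$

**Step 2: passing to coordinates.** The expected logarithm of the left side of (4) equals
$$\mathbb E\log\frac{P(W)}{Q(W)}+\mathbb E\,\mathrm{KL}\big(P_{\sigma_{[N]\setminus U}\mid W}\,\big\|\,\pi^{\otimes([N]\setminus U)}\big).$$
The first term is nonnegative because $\sum_WQ(W)\le1$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives
$$\frac12\,\mathbb E\sum_{i\notin U}(\mathbb E[\sigma_i\mid W]-\mu)^2\le\Theta.$$
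Let $Z_i=\mathbf 1\{i\notin U\}(\sigma_i-\mu)$. The last display says that $\sum_i\mathbb E(\mathbb E[Z_i\mid W])^2\le2\Theta$. By conditional Jensen,
$$\sum_i\mathbb E\big(\mathbb E[Z_i\mid W_{-i}]\big)^2\le2\Theta.\tag{5}$$

**Step 3: recovering $m_i$.** Checking both values of $\sigma_i$ shows that
$$(1-\beta\mathbf 1\{\sigma_i=-1\})(\sigma_i-\mu)=(1-\mu)\sigma_i.$$
The variable $\tau_i$ is independent of $(\sigma,W_{-i})$, so
$$\mathbb E[Z_i\mid\sigma,W_{-i}]=(1-\beta\mathbf 1\{i\in\Lambda\})(\sigma_i-\mu)=(1-\mu)\sigma_i-\beta a_i(\sigma_i-\mu).$$
Condition on $W_{-i}$, and use $1-\mu\ge2/3$ and $|\sigma_i-\mu|\le4/3$. This gives
$$|m_i|\le\tfrac32\big|\mathbb E[Z_i\mid W_{-i}]\big|+2\beta\,\mathbb E\big[|a_i|\bigm|W_{-i}\big].$$
Since $|a_i|\le1$, it follows that
$$m_i^2\le\tfrac92\big(\mathbb E[Z_i\mid W_{-i}]\big)^2+8\beta^2\,\mathbb E\big[|a_i|\bigm|W_{-i}\big].$$
By (5) and (1), $\sum_i\mathbb Em_i^2\le9\Theta+16\beta^2K$, which is the claimed bound. $\square$

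### A.3 Properties of the stopped approximations

*Proof of Lemma 2.4.* We omit the subscript $i$. The stopping calculation follows [Zou26].

**Property 1.** In both branches of the construction, $g^0\le4p^0$. Hence $(g^0)^2\le g^0\le4p^0$, and we take expectations.

**Property 2.** The increment is zero if the construction stopped before step $j$, and this event belongs to $\mathcal G^{j-1}$. Otherwise $g^{j-1}=\theta^{j-1}$. The increment is then $\theta^j-\theta^{j-1}$ if $v^j>1/4$, and $2v^j(\theta^j-\theta^{j-1})$ if $v^j\le1/4$. In both cases, convexity of the square gives
$$(g^j-g^{j-1})^2\le4v^j(\theta^j-\theta^{j-1})^2\le4\big(p^j(1-\theta^{j-1})^2+q^j(\theta^{j-1})^2\big).$$
By the martingale property, the conditional mean of the right side given $\mathcal G^{j-1}$ is
$$4p^{j-1}q^{j-1}/v^{j-1}\le4\min(p^{j-1},q^{j-1}).$$

**Property 3.** Let $g\in[0,1]$. The quantity $a-\sigma g$ equals $1-g$ if $Y=+1$, and $g$ if $Y=-1$. If $Y=\star$, it equals $-g$ or $-(1-g)$. So for $\mathcal G^j$-measurable $g$,
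$$\mathbb E[a-\sigma g\mid\mathcal G^j]\le\phi_j(g):=p^j(1-g)+q^jg-(1-v^j)\min(g,1-g).$$

Suppose the construction stops at step $j$, an event in $\mathcal G^j$. Then $v^j\le1/4$ and $g^J=g^j\in[2p^j,1-2q^j]$. The function $\phi_j$ is convex, and
$$\phi_j(2p^j)=-p^j(1-4q^j)\le0,\qquad\phi_j(1-2q^j)=-q^j(1-4p^j)\le0.$$
Thus each stopping event contributes at most zero to the expectation.

If the construction never stops, then $g^J=\theta^J$ and $\phi_J(g^J)\le2p^Jq^J/v^J\le2\min(p^J,q^J)$. Summing over these disjoint events proves the claim. $\square$

### A.4 The chaining argument

*Proof of Theorem 2.1.* Put $D=d\log(eN/K)+u\ge d$. Since $G_K\le K$, the theorem is immediate for $K<4d$. Assume $K\ge4d$, and suppose for contradiction that $\mathcal E=\{G_K>130\sqrt{KD}\}$ has probability greater than $e^{-u}$. Let $\sigma$ be uniform on $\mathcal E$.

Let $J$ be the largest integer with $4^J\le K/d$, and put $\beta_j=2^jd/K$ for $0\le j\le J$. Then
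$$\beta_j\le\sqrt{d/K}\le\tfrac12,\qquad2^{-J}\le2\sqrt{d/K},\qquad1+\beta_jN/d\le2^{j+1}N/K.$$
Lemmas 2.2 and 2.3 give
$$\sum_i\mathbb E\min(p_i^{\beta_j},q_i^{\beta_j})\le2^{-j}K,\qquad\sum_i\mathbb E(m_i^{\beta_j})^2\le9D+9(j+1)d+34d\le52(j+1)D.$$
By Lemma 2.4 and (1), for all $0\le j\le J$,
$$\sum_i\mathbb E(g_i^j-g_i^{j-1})^2\le8K2^{-j},\qquad\sum_i\mathbb E[a_i-\sigma_ig_i^J]\le4\sqrt{dK}.$$

The increment $g_i^j-g_i^{j-1}$ is $\mathcal G_i^j$-measurable, and $\mathbb E[\sigma_i\mid\mathcal G_i^j]=m_i^{\beta_j}$. Telescoping from $g_i^{-1}=0$ and applying Cauchy–Schwarz, we obtain
$$\begin{aligned}\mathbb E\,G_K=\sum_i\mathbb Ea_i&\le4\sqrt{dK}+\sum_{j=0}^J\sum_i\mathbb E\big[m_i^{\beta_j}(g_i^j-g_i^{j-1})\big]\\&\le4\sqrt{KD}+\sqrt{416KD}\sum_{j\ge0}\sqrt{j+1}\,2^{-j/2}.\end{aligned}$$
The series is less than $6$, so $\mathbb E\,G_K<130\sqrt{KD}$. This contradicts the definition of $\mathcal E$. $\square$

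## B Proofs for the margin bounds

### B.1 The lower bound

*Proof of Theorem 3.3.* Let $r_0=\lceil e^{54}\rceil$. Take $x$ uniform on $[dr]$ and $y=+1$. Let $\mathcal F$ consist of the functions $f_A(x)=\gamma\mathbf 1\{x\notin A\}$ with $|A|=d$. Then $\operatorname{fat}_{\gamma/2}(\mathcal F)=d$. Each $f_A$ has error $L$, and its margin error is the empirical frequency of $A$.

Suppose first that $\log(1/\delta)\ge d\log r$. Fix $A$ and apply Lemma B.4 with $p=L$ and $w=\log(1/\delta)$. With probability at least $\delta$,
$$L-\widehat{\operatorname{er}}_S^\gamma(f_A)\ge\min\left\{L/2,\sqrt{L\log(1/\delta)/(9n)}\right\}.$$

Otherwise apply Lemma B.4 to each point, with $p=1/(dr)$ and $w=\frac12\log r$. Call a point *light* if its count is at most $(1-\eta)np$, with $\eta$ as in that lemma. The number of light points has mean $\lambda\ge d\sqrt r$. Its variance is at most $\lambda$, because multinomial counts are negatively associated [JP83]. By Chebyshev's inequality, there are at least $\lambda/2\ge d$ light points with probability at least $1-4/\lambda\ge1/2$. A set $A$ of $d$ light points satisfies
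$$L-\widehat{\operatorname{er}}_S^\gamma(f_A)\ge\eta L=\min\left\{L/2,\sqrt{Ld\log r/(18n)}\right\}.$$

In each case we used the larger of $\log(1/\delta)$ and $d\log r$, which is at least $n\Gamma(L)/3$. $\square$

### B.2 The corollaries

*Proof of Corollary 3.4.* If $m$ points are $\gamma/2$-shattered, then $\mathbb E_\sigma\sup_f\sum_i\sigma_if(x_i)\ge m\gamma/2$. Hence $\operatorname{fat}_{\gamma/2}(\mathcal F)\le4R^2/\gamma^2$.

For each integer $l\ge0$, apply (2) with margin $\gamma_l=2^{-l}R$, dimension bound $4^{l+1}$ and failure probability $2^{-l-1}\delta$. The additional confidence term $\log2^{l+1}$ is at most $4^{l+1}$. Given $\gamma\in(0,R]$, choose $l$ with $\gamma_l\le\gamma<2\gamma_l$. Then $\widehat{\operatorname{er}}_S^{\gamma_l}\le\widehat{\operatorname{er}}_S^\gamma$ and $4^{l+1}\le16R^2/\gamma^2$. This proves (2), and (3) follows as in Theorem 3.2. $\square$

*Proof of Corollary 3.5.* For $s\in[0,1]$, let $h_{f,s}$ be $+1$ where $f\ge s+2\gamma$, $-1$ where $f\le s$, and $\star$ elsewhere. For fixed $s$, these concepts form a class of VC dimension at most $d$. Since $x\log(e/x)\le1$ on $[0,1]$, integrating the tail bound of Theorem 3.1 gives
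$$\mathbb E\sup_f\big(L(h_{f,s})-\hat L_S^\star(h_{f,s})\big)\le C\sqrt{d/n}.$$
Moreover,
$$\int_0^1L(h_{f,s})\,ds\ge\mathbb Ef-2\gamma,\qquad\int_0^1\hat L_S^\star(h_{f,s})\,ds=\frac1n\sum_if(x_i).$$
So $\sup_f\big(\mathbb Ef-\frac1n\sum_if(x_i)\big)$ has mean at most $2\gamma+C\sqrt{d/n}$.

Changing one sample point changes this supremum by at most $1/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{\log(2/\delta)/(2n)}$ with probability at most $\delta/2$. The same argument for the functions $1-f$ gives the other direction. $\square$

*Proof of Corollary 3.6.* Suppose the maxima $\gamma$-shatter $x_1,\dots,x_N$ with levels $r_i$. Map each $f\in\mathcal F_l$ to the partial concept that is $+1$ where $f(x_i)\ge r_i+\gamma$, $-1$ where $f(x_i)\le r_i-\gamma$, and $\star$ elsewhere. The resulting class $\mathcal H_l$ has VC dimension at most $d_l$. Put
$$K_l=\left\lceil\frac N8\left(\frac{d_l}D+\frac1k\right)\right\rceil\in[1,N],\qquad\text{so that}\quad\sum_l(K_l-1)<N/4.$$

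For every $\sigma$ there are concepts $h_l\in\mathcal H_l$ that all equal $-1$ on $I_-$ and whose positive coordinates together cover $I_+$. If $|I_+|\ge N/2$, some $h_l$ has at least $K_l$ positive coordinates, and then $G_{K_l}(\sigma)\ge K_l$ for the class $\mathcal H_l$. Hence, for some fixed $l$, this inequality holds with probability at least $1/(2k)$ over uniform $\sigma$. Theorem 2.1 with $u=\log(4k)$ forces
$$\frac{Nd_l}{8D}\le K_l\le130^2\big(d_l\log(8ek)+\log(4k)\big).$$
Thus $N\le CD\log(ek)$. $\square$

### B.3 Auxiliary results

**Lemma B.1 (Sauer's lemma).** *A class $\mathcal A\subseteq\{-1,+1\}^V$ of VC dimension at most $d$, where $d\ge1$, has at most $\sum_{l\le d}\binom{|V|}l\le\big(e(1+|V|/d)\big)^d$ members.*

**Lemma B.2 (One-inclusion prediction [HLW94]).** *Let $V$ be finite and let $\mathcal A\subseteq\{-1,+1\}^V$ have VC dimension at most $d$. There are maps $\psi_i:\{-1,+1\}^{V\setminus\{i\}}\to\{-1,+1\}$, for $i\in V$, such that every $b\in\mathcal A$ has $\psi_i(b_{V\setminus\{i\}})\ne b_i$ for at most $d$ indices $i$.*

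**Lemma B.3 (Binomial median [KB80]).** *If $X\sim\mathrm{Bin}(n,p)$, then $\mathbb P[X\ge\lfloor np\rfloor]\ge1/2$.*

**Lemma B.4 (Binomial lower tail).** *Let $X\sim\mathrm{Bin}(n,p)$ with $0<p\le1/2$. For $w\ge27$ and $\eta=\min\{1/2,\sqrt{w/(9np)}\}$, we have $\mathbb P[X\le(1-\eta)np]\ge e^{-w}$.*

*Proof.* The reverse Chernoff bound of [KY15] states that this probability is at least $\exp(-9\eta^2np)$ whenever $\eta,p\le1/2$ and $\eta^2np\ge3$. If instead $\eta^2np<3$, then $\eta=1/2$ and $np<12$, so $\mathbb P[X=0]\ge4^{-np}\ge e^{-27}$. $\square$
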